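# The Stopping Time of the Gaussian Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian transform (GT) of Jin, Mémoli and Wan is a variant of mean shift (MS) in which two points are neighbors only if their local covariance matrices are also close. A parameter $\lambda$ weights the covariance term. The case $\lambda=0$ is MS, which stops after $O(n^4)$ iterations on $n$ equally weighted points in any dimension. We ask whether iterated GT stops, and how soon. We prove two results: (1) GT stops on every finite dataset, and for fixed $\lambda$ and equal weights it does so within $\exp(O(n\log n))$ iterations; (2) for every $\lambda>0$, there are sets of $n$ equally weighted points, in a dimension depending only on $\lambda$, on which GT needs $\exp(n^c)$ iterations. In each of these iterations some point moves by a fixed fraction of the bandwidth. Thus an arbitrarily small covariance term destroys the polynomial running time of MS.

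## 1 Introduction

Mean shift [FH75, Che95], in its blurring form, repeatedly replaces each data point by the average of its neighbors. In [JMW20], Jin, Mémoli and Wan introduced the *Gaussian transform*, an instance of the Wasserstein transform [MSW19, JMSW]. GT attaches a local covariance matrix to each point and selects neighbors using the $\ell^2$-Wasserstein distance between the resulting Gaussians.

That paper computes the cost of one iteration and reports that, in experiments, the points tend to collapse onto modes. To our knowledge the *number* of iterations has not been studied. For MS it is polynomial. Since GT differs from MS only by discarding some pairs of neighbors, and does so symmetrically, one might expect the same of GT, at least for small $\lambda$.

We show that this fails for every $\lambda>0$ (Theorem 3.2), although GT always stops (Theorem 3.1). The termination proof adapts known arguments for averaging systems. The lower bound is our main contribution. It holds for the algorithm as it is normally run, with the empirical measure and the Euclidean distance as input. Proofs are given in the supplementary material.

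## 2 Background

**Bures distance.** For positive semi-definite matrices let
$$d_{\rm cov}^2(\Sigma,\Sigma')=\operatorname{tr}\big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big)\le \operatorname{tr}\Sigma+\operatorname{tr}\Sigma'.$$
Then $d_{\rm cov}$ is a metric, and it equals $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F$ when the matrices commute. By Gelbrich's inequality [Gel90], $d_{\rm cov}$ between the covariances of two probability measures is at most the $\ell^2$-Wasserstein distance between the measures.

**Iterative GT.** We recall Algorithm 1 of [JMW20]. The input consists of points $x_1^0,\dots,x_n^0\in\mathbb R^m$, a probability vector $\alpha$ with positive entries, a metric $d_X$ on the points, and parameters $\varepsilon>0$ and $\lambda\ge0$. Let $\Sigma_i^0$ be the covariance of the normalized restriction of $\alpha$ to the closed $d_X$-ball of radius $\varepsilon$ about $x_i^0$. Step $k\ge 0$ computes
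$$N_i^k=\big\{j:\ \|x_i^k-x_j^k\|^2+\lambda\, d_{\rm cov}^2(\Sigma_i^k,\Sigma_j^k)\le\varepsilon^2\big\},\qquad \pi_{ij}^k=\frac{\alpha_j\,\mathbf 1[j\in N_i^k]}{\alpha(N_i^k)},$$
$$x_i^{k+1}=\sum_j\pi_{ij}^kx_j^k,\qquad \Sigma_i^{k+1}=\operatorname{Cov}\Big(\sum_j\pi_{ij}^k\,\delta_{x_j^{k+1}}\Big).$$
Let $G_k$ be the undirected graph with neighborhoods $N_i^k$. The algorithm commutes with scaling, so we take $\varepsilon=1$ in all constructions and proofs.

**Mean shift.** For $\lambda=0$ and uniform $\alpha$, this is MS with the truncation kernel, also known as the Hegselmann–Krause dynamics [HK02]. Chazelle [Cha11] proved that it stops within $n^{O(n)}$ steps. Polynomial bounds in all dimensions were obtained in [BBCN13], and Martinsson [Mar16] proved the bound $O(n^4)$. Both proofs use the energy function of [RMF08]. Ye and Goel [YG26] recently constructed inputs that need $\Omega(n^3)$ steps.

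## 3 The stopping time

**Definition 1 (Stopping time).** The *stopping time* $T$ is the least $k$ such that all positions and covariances remain unchanged from time $k$ on.

**Theorem 3.1 (Termination of GT).** *For every input, with $\alpha_{\min}=\min_i\alpha_i$,*
$$T\le 3n^2\sqrt{n^2+8\lambda}\,\Big(\frac4{\alpha_{\min}}\Big)^n+n+1 .$$
*At time $T$ all covariances vanish, and any two points either coincide or are more than $\varepsilon$ apart.*

**Theorem 3.2 (Slow datasets).** *For every $\lambda>0$ there are $m\in\mathbb N$ and $c>0$ such that, for every $\varepsilon>0$ and all large $n$, some set of $n$ distinct points in $\mathbb R^m$ has the following property. With $\alpha$ uniform and $d_X$ Euclidean, each of the first $\exp(n^c)$ steps of GT moves some point by at least $c\varepsilon$. In particular, $T\ge\exp(n^c)$.*

**Remark 3.3.** Stopping as soon as all displacements fall below a tolerance does not avoid this bound, if the tolerance is less than $c\varepsilon$. The theorem also shows that GT has no polynomially bounded energy that decreases in every step by at least the sum of the squared displacements.

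**Comparison with other averaging schemes.** Equal-weight averaging can be exponentially slow when an adversary chooses the undirected graphs. This result of Cao, Spielman and Morse is proved in [OT13], using a random walk similar to that of [AKL08]. The cause is fluctuating degrees, which we also exploit. In our setting, however, the data must generate the graphs through the fixed GT rule. Variants of MS with unequal radii need not converge at all [ET26], but their neighbor relation is not symmetric.

**Outline of the construction.** We first build an infinite periodic dataset in which covariances act as labels: a point whose neighbors lie along one subspace can next be joined only to points with the same property. The labels steer light *shuttles* between heavy *reservoirs* $Y_1,\dots,Y_{L+1}$. A round trip between $Y_\ell$ and $Y_{\ell+1}$ moves the first much more than the second. Each shuttle therefore works much less often than its predecessor, and $Y_{L+1}$ is untouched for $2^L$ steps. Gadgets that wake one another also underlie Vattani's lower bound for $k$-means [Vat11].

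We then wrap the dataset around a large torus in Euclidean space. Averaging on the torus pulls points slightly inward, which could destroy the configuration in polynomial time. We bound the total effect of this drift by the variance of a random walk, and show that the reservoirs keep this variance polynomial.

## 4 A slow dataset

**Parameters.** Fix $\lambda>0$. Choose integers $K,\mu_A,\mu_Z,L$ in this order, each sufficiently large in terms of $\lambda$ and the earlier ones, with $3\mid\mu_A$ and $L$ even. Only $L$ will grow with $n$, and asymptotic notation refers to $L\to\infty$. Put
$$p=\frac1{K+1},\qquad g^2=\frac{\lambda p}5 .$$
We use five orthogonal *blocks* of coordinates, with the following constants.

| block $\beta$ | $A$ | $B$ | $F$ | $E$ | $Z$ |
|---|---|---|---|---|---|
| multiplicity $\mu_\beta$ | $\mu_A$ | $3$ | $3$ | $3$ | $\mu_Z$ |
| threshold $r_\beta$ | $4$ | $7$ | $16+\lambda$ | $16+\lambda$ | $2.25+\lambda$ |

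Let $h_\beta^2=1-g^2r_\beta$. Since $K$ is large, $h_\beta^2\ge0.9$.

**Nodes.** Project $\mathbb Z^\mu$ orthogonally onto the hyperplane of vectors with coordinate sum zero, and scale by $\sqrt{\mu/(\mu-1)}$. Call the resulting lattice $\mathcal L_\mu$. The standard basis maps to unit vectors $\zeta_1,\dots,\zeta_\mu$ with sum zero. The *class* of the image of $z\in\mathbb Z^\mu$ is $\sum_r z_r \bmod\mu$.

A *node* $i$ has a class vector $(a,b;f,e,z)$, with one entry for each of the blocks $A,B,F,E,Z$, a position $\tau_i\in\mathbb R$, and a positive integer weight $w_i$. It consists of $w_i$ copies of every point
$$(g\tau_i,y)\in\mathbb R\times\prod_\beta h_\beta\mathcal L_{\mu_\beta}\subset\mathbb R^d,\qquad d=\mu_A+\mu_Z+10,$$
such that $y$ has the given class vector.

Two nodes are *$\beta$-adjacent* if their classes differ by $\pm1$ in block $\beta$ and agree elsewhere, and $g|\tau_i-\tau_j|\le2$. To *join* them means to declare neighbors all pairs of their points whose $y$-coordinates differ by some $\pm h_\beta\zeta_r$. Averaging over such neighborhoods fixes $y$. It replaces $\tau_i$ by a weighted mean, in which $i$ has weight $w_i$ and a node $j$ joined through $\beta$ has weight $\mu_\beta w_j$. We again write $\pi_{ij}$ for the normalized weights.

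**The neighbor rule.** After such a step, let $q_{i\beta}$ be the total of $\pi_{ij}$ over the nodes joined to $i$ through $\beta$. Let $s_i$ be the standard deviation of the updated positions $\tau_j$ under $\pi_{i\cdot}$. By Lemma A.1, the GT rule for joining $\beta$-adjacent nodes is
$$(\tau_i-\tau_j)^2+\Pi_{ij}\le r_\beta,\qquad \Pi_{ij}=\lambda(s_i-s_j)^2+\frac5p\sum_\gamma h_\gamma^2\big(\sqrt{q_{i\gamma}}-\sqrt{q_{j\gamma}}\big)^2. \tag{1}$$
We call $\Pi_{ij}$ the *penalty*.

**The rulers.** Two infinite families of nodes of weight $L^{20}$ provide reference positions. Put $\sigma=L^2/(L^2+1)$ and $\theta=3\sigma/(2\mu_A+6)$.

- The *stop ruler* $S$ has a node of class $(a,b;0,0,1)$ at position $a-\frac12$, for each $a\in\mathbb Z$ and $b\in\mathbb Z_3$.
- The *idle ruler* $I$ has a node of class $(a,a;0,1,z)$ at $a\sigma-\theta$ and a node of class $(a+1,a;0,1,z)$ at $a\sigma+\theta$, for each $a\in\mathbb Z$ and $z\in\{0,1\}$.

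Each ruler is stationary when exactly its own adjacent pairs are joined. For $I$ this is the identity $2\theta\mu_A=3(\sigma-2\theta)$. Both rulers are invariant under the group $\Gamma$ generated by
$$\tau\mapsto\tau+\mu_AL^2\qquad\text{and}\qquad(\tau,y_A,y_B)\mapsto(-\tau,\ h_A\zeta_1-y_A,\ -y_B).$$

Their spacings differ slightly, so we can select a place where they have a prescribed offset. Let $a_0$ be the multiple of $\mu_A$ nearest to $(3.1+\theta)(L^2+1)$, and from now on measure positions from $a_0-1.1$. For $|\ell|\le 2L$, the nearby $S$-nodes of $A$-class $\ell+1$ are then at $\ell+1.6$. The nearby $I$-nodes with $(a,b)=(\ell+1,\ell)$ are at $\ell-2+o(1)$.

**The machine.** We add the following nodes, together with their images under $\Gamma$. Here $1\le\ell\le L$, except that there is also a reservoir $Y_{L+1}$.

| node | class | weight | initial position |
|---|---|---|---|
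| reservoir $Y_\ell$ | $(\ell,\ell;0,0,0)$ | $L^{10}$ | $\ell+0.1$ |
| shuttle $P_\ell$ | $(\ell+1,\ell;0,0,0)$ | $3KL^5$ | $\ell-2$ |
| relay $H_\ell$ | $(\ell,\ell;(-1)^\ell,0,0)$ | $L^5$ | $\ell+1$ |
| relay $H'_\ell$ | $(\ell+1,\ell;(-1)^\ell,0,0)$ | $L^5$ | $\ell+1$ |
| link $V_\ell$ | $(\ell,\ell;(-1)^\ell,0,1)$ | $1$ | $\ell+0.6$ |
| link $V'_\ell$ | $(\ell+1,\ell;(-1)^\ell,0,1)$ | $1$ | $\ell+1.6$ |
| drain $Q$ | $(0,1;0,0,0)$ | $L^5$ | $0.6$ |

Different copies of the machine are $\Omega(L^2)$ apart. The *permanent edges* are the adjacent pairs inside each ruler and the pairs $H_\ell H'_\ell$ and $V_\ell V'_\ell$.

Wrapping will perturb rule (1) slightly, so we allow arbitrary decisions near the threshold.

**Definition 2 (Admissible evolution).** An evolution of the nodes is *admissible* if its graphs are $\Gamma$-invariant, join only adjacent nodes, and satisfy two conditions.

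1. At step $0$, exactly the permanent edges are present.
2. At each later step, a $\beta$-adjacent pair is joined if the left side of (1) is at most $r_\beta-0.005$, and is not joined if it is at least $r_\beta+0.005$.

The *backward walk* moves from a point at time $k+1$ to one of its neighbors at time $k$, possibly itself, chosen with the averaging weights. The position $\xi^k$ of a point at time $k$ is the expected initial position of the point at which its walk ends. Let $v^k$ be the mean squared distance of that initial position from $\xi^k$. This *variance* is the same for all points of a node.

**Proposition 4.1.** *In every admissible evolution, the following hold up to time $2^L$.*

1. *Distinct nodes $i,j$ with the same class vector satisfy $g|\tau_i-\tau_j|>4$.*
2. *The points of $V_1$ move by at least $0.9g$ in every step.*
3. *All variances are at most $L^{42}$.*

**Wrapping.** Let $J$ be an integer in $[L^{43},2L^{43}]$ and define
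$$\Phi:\mathbb R^d\to\mathbb C^d,\qquad \Phi(\xi)=\big(R_te^{\mathrm i\xi_t/R_t}\big)_{t=1}^d .$$
The circumference $2\pi R_t$ is $Jg\mu_AL^2$ for the first coordinate and $Jh_\beta\sqrt{\mu_\beta/(\mu_\beta-1)}$ for each coordinate of block $\beta$. The image of the periodic dataset has $L^{O(1)}$ points, each counted with the weight of its node. After a small modification that handles the initialization, this image is the dataset of Theorem 3.2.

## 5 Discussion

GT shares with MS the property of stopping at separated clusters, but for no $\lambda>0$ does it share the polynomial bound on the number of iterations. Theorem 3.2 concerns the worst case: its dimension is large, its exponent is small, and it says nothing about typical data. It remains open whether GT is polynomial on the line, in the plane, or after a random perturbation of the input. The gap between $\exp(n^c)$ and $\exp(O(n\log n))$ is also open.

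# Supplementary Material

## A Details of the construction

### A.1 Lattice geometry and covariances

**Lemma A.1.** *For $\mu\ge3$, every nonzero vector of $\mathcal L_\mu$ other than the $\pm\zeta_r$ has squared norm at least $4/3$. After a step in which only adjacent nodes are joined, the GT rule for joining $\beta$-adjacent nodes is (1).*

*Proof.* The image of $z\in\mathbb Z^\mu$ has squared norm $\frac1{\mu-1}\sum_{r<r'}(z_r-z_{r'})^2$. If $\max z-\min z\ge2$, the sum is at least $4+2(\mu-2)$. If $\max z-\min z=1$ and $j$ entries are maximal, the sum is $j(\mu-j)$. The cases $j=1$ and $j=\mu-1$ give $\pm\zeta_r$. Otherwise $\mu\ge4$, and the squared norm is at least $2(\mu-2)/(\mu-1)\ge4/3$.

We have $\sum_r\zeta_r=0$, and $\frac1\mu\sum_r\zeta_r\zeta_r^{\rm T}=\frac1{\mu-1}\mathrm{Id}$ on the hyperplane. So the covariance at a point of node $i$ is
$$g^2s_i^2\ \oplus\ \bigoplus_\beta\frac{q_{i\beta}h_\beta^2}{\mu_\beta-1}\,\mathrm{Id}_{\mu_\beta-1}.$$
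These matrices commute. Since $\lambda/g^2=5/p$, the squared GT distance between the points to be joined is $h_\beta^2+g^2\big((\tau_i-\tau_j)^2+\Pi_{ij}\big)$. This is at most $1$ exactly when (1) holds. ∎

### A.2 Adjacent pairs

Lemma B.2 will show that each machine node stays within distance $4$ of the integer listed as its $A$-class. Since $\mu_A$ is large compared with $1/g$, reduction modulo $\mu_A$ creates no further adjacencies. The adjacent pairs involving a machine node are then exactly the following.

- Block $A$: $Y_\ell P_\ell$, $Y_1Q$, $H_\ell H'_\ell$ and $V_\ell V'_\ell$.
- Block $B$: $P_\ell Y_{\ell+1}$.
- Block $F$: $Y_\ell H_\ell$, $P_\ell H'_\ell$, and each link with one $S$-node.
- Block $E$: each reservoir and each shuttle with one $I$-node.
- Block $Z$: $H_\ell V_\ell$, $H'_\ell V'_\ell$, and each reservoir, shuttle and drain with one $S$-node.

The $S$-nodes adjacent to $P_\ell,V_\ell,V'_\ell,Q$ start at $\ell+1.6,\ \ell+0.6,\ \ell+1.6,\ 0.6$, respectively. The $I$-node adjacent to $P_\ell$ starts at $\ell-2+o(1)$.

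### A.3 Types

We classify nodes by the vector $(s,(\sqrt{q_\beta})_\beta)$. The ideal vectors are listed below, with all other entries zero.

| type | $0$ | low | $\beta\in\{A,B,F,E,Z\}$ | $A^*$ |
|---|---|---|---|---|
| nonzero entries | none | $q_F=p$ | $q_\beta=1$ | $q_A=1,\ s=1$ |

A node has a given type if its vector is within $\vartheta$ of the ideal one. For the low type we instead allow the entry $s$ to take any value up to $2\sqrt p$. For $K$ large and $\vartheta=\vartheta(\lambda,K)$ small, the penalty is within $0.005$ of
$$0\ \text{ for equal types},\qquad\lambda\ \text{ for }\{A,A^*\},\qquad5\ \text{ for }\{0,\text{low}\}. \tag{2}$$
For every other pair of types the penalty is at least $4/p>17+\lambda$, so such nodes are never joined.

Joined nodes differ in position by at most $\sqrt{17+\lambda}$, and no node moves further than that in one step. Hence a node acquires type $\beta$ whenever all but a sufficiently small fraction of its averaging weight comes from one node joined through $\beta$. Likewise, it acquires type $0$ whenever all but a sufficiently small fraction is its own weight. The required smallness depends only on $\lambda$ and $K$. The fractions below are at most $10K/\mu_A+2\mu_A/\mu_Z+o(1)$, so our order of parameters suffices.

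## B Proofs of the theorems

### B.1 Termination (proof of Theorem 3.1)

The first lemma is a form of Chazelle's bound on the total $1$-energy [Cha11]. We prove it with weighted order statistics, as in [HT13]. The clique argument that follows is also modeled on [Cha11].

**Lemma B.1.** *Let $l_k$ be the largest Euclidean length of an edge of $G_k$. Then $\sum_kl_k\le n^2(4/\alpha_{\min})^n$.*

*Proof.* Put $\omega=\alpha_{\min}/4$. For $y\in\mathbb R^n$ with sorted entries $y_{(1)}\le\dots\le y_{(n)}$, let $\Psi(y)=\sum_r\omega^ry_{(r)}$. This is a minimum of linear functions, so it is superadditive.

Let $y$ be one coordinate of the points at time $k$, and let $\chi_r$ be the indicator of the indices of rank greater than $r$. Then
$$y=y_{(1)}\mathbf 1+\sum_{r<n}(y_{(r+1)}-y_{(r)})\chi_r,$$
and $\Psi$ is additive on this decomposition. If no edge crosses the cut after rank $r$, then $\pi^k\chi_r=\chi_r$. Otherwise $\pi^k\chi_r$ has at least $n-r+1$ entries of size at least $\alpha_{\min}$. In that case $\Psi(\pi^k\chi_r)\ge4\omega^{r+1}$, whereas $\Psi(\chi_r)\le\frac43\omega^{r+1}$. Therefore
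$$\Psi(\pi^ky)-\Psi(y)\ge\omega^n\max_{ij\in G_k}|y_i-y_j| .$$
A gap larger than $1$ between consecutive entries is never crossed. Each order statistic thus stays in an interval of length at most $n$, so the total increase of $\Psi$ is at most $n$. Now sum over an orthonormal coordinate system of the affine hull of the data, which has dimension less than $n$. ∎

*Proof of Theorem 3.1.* Call step $k$ *short* if $l_k\le\delta:=(n^2+8\lambda)^{-1/2}$, and *long* otherwise. After a short step $k$, the updated neighbors of $i$ lie within $2\delta$ of $x_i^k$, so $\operatorname{tr}\Sigma_i^{k+1}\le4\delta^2$. If step $k+1$ is also short, any two points in one component of $G_{k+1}$ have squared GT distance at most $(n^2+8\lambda)\delta^2=1$. Each component is then a clique, and at time $k+2$ it is a single point with zero covariance.

Let $\nu_k$ be the number of distinct pairs $(x_i^k,\Sigma_i^k)$. Equal pairs remain equal, so $\nu_k$ is nonincreasing. If step $k+2$ is short as well, then $G_{k+2}$ is again a union of cliques. Either $\nu_{k+3}<\nu_{k+2}$, or all its edges join coincident points. In the second case GT has stopped in a state of the asserted form.

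Thus for each $k<T-2$, either one of the steps $k,k+1,k+2$ is long, or $\nu_{k+3}<\nu_{k+2}$. This gives $T-2\le3\delta^{-1}\sum_kl_k+n-1$, and Lemma B.1 finishes the proof. ∎

### B.2 The periodic dataset (proof of Proposition 4.1)

Fix an admissible evolution up to time $2^L$. Write the position of $Y_\ell$ as $\ell+u_\ell$. Let $\eta=3KL^{-5}$ be the ratio of a shuttle's weight to a reservoir's weight. In the next lemma, "at" means within $0.003$.

**Lemma B.2 (Operation of the machine).** *The following hold up to time $2^L$.*

1. *All permanent edges persist. The rulers $S$ and $I$ have types $A^*$ and $Z$, and stay within $o(1)$ of their initial positions.*
2. *The relays $H_\ell,H'_\ell$ have type $A$ and stay in $[\ell-0.1,\ell+1.7]$. At every odd step both links are joined to $S$, and $V'_\ell$ is joined to $H'_\ell$. Each link alternates between positions at $\ell+0.6$ and at $\ell+1.6$.*
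3. *The drain is joined in turn to $Y_1$, to $S$, and to nothing.*
4. *The reservoirs have type $0$, and $-0.02\le u_\ell\le0.12$.*
5. *The shuttle $P_\ell$ is either* parked*, meaning isolated at $\ell-2$ with type $0$, or in a* run*. A complete run consists of $\Theta(L^5)$ cycles with phases $1,2,3,4$ below, followed by one cycle with phases $1,2',3',4'$.*
6. *The shuttle $P_L$ stays parked, while $P_1$ finishes a run at least once every $O(L^5)$ steps.*

| phase | type of $P_\ell$ | $P_\ell$ is at | joined to |
|---|---|---|---|
| $1$ (first cycle) | $0$ | $\ell-2$ | $Y_\ell$ |
| $1$ (later cycles) | $0$ | $Y_{\ell+1}$ | $Y_\ell,\ Y_{\ell+1}$ |
| $2$ | $A$ | $Y_\ell$ | $H'_\ell$ |
| $3$ | low | $Y_\ell$ | $Y_{\ell+1}$ |
| $4$ | $B$ | $Y_{\ell+1}$ | nothing |
| $2'$ | $A$ | $Y_\ell$ | $H'_\ell,\ S$ |
| $3'$ | $Z$ | $\ell+1.6$ | $I$ |
| $4'$ | $E$ | $\ell-2$ | nothing |

*Proof.* At time $1$ the rulers have the stated types, the relays and links have type $A$, and the other nodes have type $0$. We proceed by induction on time, using the list in Section A.2 and the penalties (2).

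*Rulers.* Adjacent nodes of one ruler have equal types and positions at most $1+o(1)$ apart, so they are joined. The two rulers are never joined to each other. Machine nodes contribute a fraction $O(L^{-15})$ of a ruler node's averaging weight.

Modulo its period, a ruler has $\Theta(L^2)$ nodes. Its unperturbed averaging matrix $W$ is symmetric and stochastic. Its graph is connected, and its diagonal and edge entries are $\Omega(1)$. All nontrivial eigenvalues of $W$ therefore have modulus at most $1-\Omega(L^{-4})$.

The displacement $\phi$ from the initial positions satisfies $\phi^{k+1}=W\phi^k+f^k$, with $\|f^k\|_2=O(L^{-14})$. By the reflection symmetry, $\phi^k$ and $f^k$ have mean zero. Hence $\|\phi^k\|_2=O(L^{-10})$. The weight of an $S$-node lies almost entirely on two $A$-neighbors at offsets $\pm1+o(1)$, and that of an $I$-node on its $Z$-neighbor. This gives the types.

*Links and relays.* At odd times the links have type $A$, with $V_\ell$ at $\ell+1.6$ and $V'_\ell$ at $\ell+0.6$. They are joined to each other and to their $S$-nodes. Also, $V'_\ell$ is within $1.2$ of $H'_\ell$, so these two are joined. The pair $V_\ell H_\ell$ may or may not be joined. The ruler dominates, so the links return to their initial positions, up to $o(1)$, with type $F$. In the next step they are joined only to each other. They exchange positions and regain type $A$.

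The two relays are at most $1.8$ apart, so they are joined. Each has all but a fraction $10K/\mu_A$ of its weight on the other, so both keep type $A$. Every node joined to them lies in $[\ell-0.1,\ell+1.7]$, so they stay in this interval.

*Drain.* With type $0$ and position $0.6+o(1)$, the drain is joined to $Y_1$. It moves there and acquires type $A$. Its $S$-node is then within $0.53$, so it is joined to that node and returns to $0.6+o(1)$ with type $Z$. It is adjacent to no $I$-node, so it is next isolated and regains type $0$.

*Shuttles.* A parked shuttle is more than $2.9$ from $Y_{\ell+1}$, and $2.9^2>r_B$. Its distance from $Y_\ell$ is $2+u_\ell+o(1)$. Since $r_A=4$,
$$\text{it starts a run if }u_\ell\le-0.01,\quad\text{and stays parked if }u_\ell\ge0.01. \tag{3}$$

Consecutive reservoirs are between $0.86$ and $1.14$ apart, so in later cycles both are joined to $P_\ell$ in phase 1. Because $\mu_A$ is much larger than $\mu_B$, phase 1 always leaves $P_\ell$ at $Y_\ell$ with type $A$. It is next joined to $H'_\ell$. Since $r_Z-\lambda=1.5^2$,
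$$\text{it is also joined to }S\text{ if }u_\ell\ge0.11,\quad\text{and is not if }u_\ell\le0.09. \tag{4}$$

Suppose it is not joined to $S$. The relay then supplies exactly the fraction $3/(3K+3)=p$ of its weight. So $P_\ell$ moves by at most $2p$ and acquires the low type. Its penalty with a reservoir is now close to $5$. Since $5>r_A$ and $1.15^2+5<r_B$, it is joined to $Y_{\ell+1}$ but not to $Y_\ell$. It moves to $Y_{\ell+1}$ with type $B$, is isolated for one step, and regains type $0$.

If instead it is joined to $S$, it moves to $\ell+1.6$ with type $Z$. Since $3.6^2<r_E$, it is next joined to $I$, and moves to $\ell-2+o(1)$ with type $E$. After one isolated step it is parked. This proves the table.

*Reservoirs.* Other nodes supply a fraction $O(\eta)$ of a reservoir's weight, so it has type $0$. The contacts change $u_\ell$ as follows.

- Phase 1 of $P_\ell$ lowers it by at most $2.1\mu_A\eta$ in the first cycle of a run. In each later cycle it raises it by between $0.8\mu_A\eta$ and $1.2\mu_A\eta$.
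- Phase 3 of $P_{\ell-1}$, together with the following phase 1, lowers it by between $2\eta$ and $4\eta$. That phase 1 contributes only $O(\eta^2)$, because the shuttle is then within $O(\eta)$ of $Y_\ell$.
- Each contact with $Q$ lowers $u_1$ by between $0.1\mu_A\eta/K$ and $0.2\mu_A\eta/K$.

So every cycle of $P_\ell$ after the first raises $u_\ell$ by a net amount between $0.7\mu_A\eta$ and $1.3\mu_A\eta$. While $P_\ell$ is parked, $u_\ell$ rises by at most $O(\eta^2)$ over any interval. By (3) and (4), a run starts with $u_\ell\in[-0.01-o(1),0.01]$ and reaches phase $2'$ with $u_\ell\in[0.09,0.11+o(1)]$. This gives the bounds on $u_\ell$ for $\ell\le L$, and the length of a run. Because of the drain, $P_1$ is never parked for more than $O(L^5)$ consecutive steps.

*The last shuttle.* Let $c_\ell$ be the number of cycles that $P_\ell$ has begun. Complete runs are long, and at most one run of each shuttle is incomplete. Hence for $2\le\ell<L$,
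$$0.02\ge u_\ell-0.1\ge0.7\mu_A\eta\,c_\ell-3\mu_A\eta-4\eta\,c_{\ell-1}.$$
It follows that $\eta c_\ell\le\frac12\eta c_{\ell-1}+1/\mu_A$. Since $c_1\le2^L$, we obtain $\eta c_{L-1}\le4\eta+2/\mu_A$. Therefore
$$u_L\ge0.1-4\eta c_{L-1}>0.05 .$$
By (3), $P_L$ stays parked. In particular $u_{L+1}$ remains $0.1$, which completes the induction. ∎

Parts 1 and 2 of Proposition 4.1 follow at once, part 1 because $g\mu_A$ is large. Part 3 is the next lemma.

**Lemma B.3 (Variance bound).** *All variances are at most $M:=L^{42}$ up to time $2^L$.*

*Proof.* Edges have squared length at most $2$. The law of total variance gives
$$v_i^{k+1}\le\sum_j\pi_{ij}^kv_j^k+2(1-\pi_{ii}^k). \tag{5}$$
Put
$$\Lambda=\frac M{4L^2},\qquad\Delta=\frac M{L^3},\qquad U_i=v_i+\Lambda(\tau_i-0.6)^2 .$$
By Cauchy–Schwarz, the variance of $\tau_j$ under $\pi_{i\cdot}$ is at least $\pi_{ii}\sum_j\pi_{ij}(\tau_j-\tau_i)^2$. Therefore
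$$U_i^{k+1}\le\sum_j\pi_{ij}^kU_j^k+2(1-\pi_{ii}^k)-\Lambda\pi_{ii}^k\sum_j\pi_{ij}^k(\tau_j^k-\tau_i^k)^2. \tag{6}$$

We prove by induction on time that
$$v\le M\ \text{ at all nodes},\qquad U\le M+\Delta\ \text{ at }Y_1,\dots,Y_{L+1}. \tag{7}$$
This holds initially. Assume it up to time $k$. Then $U\le3M/2$ at all nodes of the machine. Since reservoirs have position at least $0.98$, we also have
$$v\le M+\Delta-0.38^2\Lambda\le M-\Lambda/8\quad\text{at every reservoir}. \tag{8}$$
By symmetry, (8) holds in every copy of the machine.

*Step 1: shuttles in a run.* Call a cycle *mature* if at least $L$ cycles of the same run precede it. Start the backward walk from $P_\ell$ at the beginning of phase 1 or 3 of a mature cycle. Stop it when it leaves $\{P_\ell,H_\ell,H'_\ell\}$, or after $4L$ steps.

During these steps it can leave only to a reservoir or a link. It moves to a link with probability $O(L^{-5})$ per step. From each of the three nodes, it reaches a reservoir within $8$ steps with probability $\Omega(1)$. Indeed, at a relay it can wait or switch relays, it can pass from $H'_\ell$ to $P_\ell$ through phase 2, and it can pass from $P_\ell$ to a reservoir through phase 1 or 3. Each of these moves has probability $\Omega(1)$.

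The walk thus stops at a reservoir except with probability $O(L^{-4})$. By (6) and (7), at the starting time
$$U_{P_\ell}\le M+\Delta+8L+O(ML^{-4})\le M+2\Delta-2. \tag{9}$$

*Step 2: reservoirs.* Let $i$ be a reservoir, so that $\pi_{ii}\ge\frac12$. Define the *cost* of a contact with node $j$ as
$$\pi_{ij}\Big(U_j-M+2-\frac\Lambda2(\tau_j-\tau_i)^2\Big).$$
By (6), $U_i-M$ after a step is at most its previous positive part plus the costs of that step. It therefore suffices to show that the total cost over any interval of steps up to $k$ is at most $\Delta$.

A contact with $Q$ has negative cost, because $U_Q\le M+o(\Lambda)$ and the distance is at least $0.37$. Any contact with a shuttle costs at most $O(\eta M)$, so the first $L$ cycles of a run cost at most $O(ML^{-4})$.

In a mature cycle we use (9) and $\Delta=4\Lambda/L$. A contact at distance at least $0.8$ costs $-\Omega(\eta\Lambda)$, and any other contact costs at most $O(\eta\Delta)$. Every cycle with phases $1,2,3,4$ has a contact of the first kind with each of its two reservoirs.

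Consequently any interval within a run costs at most $O(ML^{-4})$, and a complete run costs at most
$$O(ML^{-4})-\Omega(L^5\eta\Lambda)=O(ML^{-4})-\Omega(ML^{-2})<0 .$$
At most two shuttles act on the reservoir, and an interval meets at most two runs of each without containing them. Its total cost is thus at most $O(ML^{-4})\le\Delta$. This proves the second half of (7), and hence (8), at time $k+1$.

*Step 3: the other nodes.* A node that is isolated at step $k$ keeps its variance. For any other node that is not a reservoir, we claim that the backward walk from time $k+1$ reaches a reservoir within $O(L^5)$ steps with probability $\Omega(L^{-34})$. We may assume that $k+1$ exceeds this number of steps, since otherwise (5) gives $v\le2(k+1)\le M$.

We work modulo the period. By the eigenvalue bound in Lemma B.2, a walk started on a ruler is at any prescribed node of that ruler after exactly $t$ steps with probability $\Omega(L^{-2})$, whenever $L^5\le t=O(L^5)$. Contacts with the machine do not affect this estimate, since they multiply each transition probability inside a ruler by $1-O(L^{-15})$. We now treat the possible starting nodes.

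- From $S$, the walk can reach the node adjacent to $Q$ at the time of one of its contacts, which occur every three steps. It passes to $Q$ with probability $\Omega(L^{-15})$, and then to $Y_1$ with probability $1-o(1)$. The total probability is $\Omega(L^{-17})$.
- From $I$, the walk can in the same way catch $P_1$ in phase $3'$, which occurs at least once every $O(L^5)$ steps. It then passes to $S$ through phase $2'$. The total probability is $\Omega(L^{-34})$.
- From a link, it reaches $S$ within two steps with probability $\Omega(1)$.
- From a relay, it reaches $V'_\ell$ within four steps with probability $\Omega(L^{-5})$.
- From a shuttle or drain that is not isolated, it moves in one step to a reservoir, relay or ruler with probability at least $p$.

This proves the claim. Stop the walk when it reaches a reservoir, or when the allotted steps are used. By (5), (7) and (8),
$$v^{k+1}\le M-\Omega(L^{-34}\Lambda)+O(L^5)=M-\Omega(L^6)+O(L^5)\le M .\qquad∎$$

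### B.3 The finite dataset (proof of Theorem 3.2)

*The input.* Start with the wrapped dataset of Section 4 and add two real coordinates, so that $m=2d+2$. Split the copies of each reservoir point into two equal halves, displaced by $\pm0.4$ in the first new coordinate. Do the same for the shuttles and drains in the second new coordinate.

The input is invariant under $\Gamma$, under translations by lattice vectors of class zero, and under permutations of the coordinates within each block. Through $\Phi$, all these maps act as isometries, so every graph produced by GT is invariant under them. In particular, for two adjacent nodes, either all the pairs of points that define a joining are neighbors, or none is.

*Comparison with the periodic dataset.* Let $R=\min_tR_t=\Omega(L^{43})$. The differential $D\Phi(\xi)$ is a linear isometric embedding, and
$$\|\Phi(\xi+z)-\Phi(\xi)-D\Phi(\xi)z\|\le\frac{\|z\|^2}{2R}. \tag{10}$$
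By Lemma A.1 and the bound $h_\beta^2\ge0.9$, the following holds whenever nodes of equal class are separated as in Proposition 4.1:

$(*)$ Distinct points of the periodic dataset at distance less than $\sqrt{1.2}$ lie in $\beta$-adjacent nodes for some $\beta$, and their $y$-coordinates differ by some $\pm h_\beta\zeta_r$.

*Step 0.* By $(*)$ and the inequality $0.9+0.4^2>1$, the Euclidean unit ball about either half of a split point contains only its two halves. The halves therefore have equal covariances and are neighbors in $G_0$. At time $1$ they merge at the unsplit position with zero covariance, exactly as if the unsplit point had been isolated.

The unit ball about any other point contains its permanent neighbors, and otherwise only points of adjacent unsplit nodes. For a link, the $S$-node dominates, which gives type $F$. For relays and rulers, the additional points carry a fraction at most $3/\mu_A+o(1)$ of the weight. This gives types $A$, $A^*$ and $Z$ to the relays, $S$ and $I$, respectively. By (10) and Gelbrich's inequality, wrapping changes the GT distances of nearby points by $o(1)$. So by Section A.3, among the unsplit nodes $G_0$ has exactly the permanent edges.

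*Later steps.* Let $1\le k\le2^L$, and suppose that $G_0,\dots,G_{k-1}$ are the images of the graphs of an admissible evolution. Let $\xi^k$ be the position of a point in that evolution, and let $\Xi$ be the initial position of the endpoint of its backward walk. The corresponding GT position is $x^k=\mathbb E\,\Phi(\Xi)$, while $\xi^k=\mathbb E\,\Xi$. Taking expectations in (10) and using Proposition 4.1, we get
$$\|x^k-\Phi(\xi^k)\|\le\frac{v^k}{2R}=O(1/L). \tag{11}$$

By (11), two points can be neighbors in $G_k$ only if they have lifts as in $(*)$. For such a pair, both points and all their previous neighbors lie in a region of bounded diameter. By (10) and (11), their actual positions are within $O(1/L)$ of an isometric copy of their periodic positions. Gelbrich's inequality then shows that their GT distance differs from the periodic one by $O(1/L)$.

Since $g$ is fixed, $G_k$ obeys rule (1) with the tolerance of Definition 2 once $L$ is large. The evolution is therefore admissible for one more step. By induction, (11) holds up to time $2^L$. By part 2 of Proposition 4.1, the points of $V_1$ move by at least $g/2$ in each of the first $2^L$ steps.

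*Distinct points.* Initially the periodic dataset has $O(L^2)$ difference vectors of norm at most $2$. The wrapped length of each nonzero one is strictly increasing in $J$. We can thus choose $J$ so that no two input points are at distance exactly $1$. All comparisons defining the initial balls and $G_0$ are then strict. Displace the copies of each point by distinct, sufficiently small vectors with sum zero. The initial balls and $G_0$ do not change, and neither does the state at time $1$.

Finally, the dataset has at most $L^C$ points, where $C$ and $m$ depend only on $\lambda$. Given a large $n$, take the largest even $L$ with $L^C\le n$, and add distant isolated points until there are exactly $n$. Then $2^L\ge\exp(n^c)$ for $c=\min\{1/(2C),\,g/2\}$. ∎
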